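# Decomposed Q-Learning in Zero-Sum Differential Games: Sharp Exploration Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Plaksin and Kalev (2024) showed that a differential game with separated controls and a smooth value has an approximate Q-function of the form $Q^1(t,x,u)+Q^2(t,x,v)$. Their Decomposed Isaacs Deep Q-Network (DIDQN) fits such a function to $\zeta$-greedy play. We ask whether this fit, computed exactly, solves the game as the time step $h$ tends to zero. It does so for all games if and only if $\zeta=o(h\log(1/h))$. For smooth games with unique optimal actions, the necessary and sufficient condition is $\zeta=o(\sqrt{h\log(1/h)})$. In particular, every constant exploration rate fails. We give a planar game in which the failure occurs for almost every smooth payoff perturbation and almost every initial state. Finally, we prove that an averaged target removes both thresholds.

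## 1. Introduction

Robust reinforcement learning treats a disturbance as an opponent, and for physical systems the resulting model is a zero-sum differential game. Often the two controls enter the dynamics and the running cost as separate summands. Plaksin and Kalev (2024, Theorem 4.1) proved that in this case, if the value is continuously differentiable, one additive Q-function approximately satisfies both agents' Bellman equations. This result motivates their DIDQN algorithm.

That theorem builds the Q-function from the true value. The algorithm builds it by regression, with weights supplied by exploration, and each fit becomes the target for the preceding time step. There are of order $1/h$ fits, while actions differ in value by only $O(h)$. So even when a good additive Q-function exists, it is unclear whether the algorithm computes it.

We answer this question for the exact stationary points of DIDQN. Our contributions are as follows.

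- We determine the exploration schedules under which DIDQN solves every game. The expected number of exploratory moves per episode must be $o(\log(1/h))$.
- We find a second sharp threshold, $\sqrt{h\log(1/h)}$, for smooth games with unique optimal actions.
- We exhibit a planar game in which, slightly above the second threshold, one of the learned policies is almost surely asymptotically the worst possible.
- We show that averaging the target over the behaviour policies gives exploitability $O(\zeta)$, uniformly in $h$ and without differentiability of the value.

## 2. Related Work

Additive decomposition comes from cooperative learning (Sunehag et al., 2017) and is also used in continuous control (Seyde et al., 2023). The closest analysis is that of Wang et al. (2021), for discounted cooperative problems. They derive the least-squares formula (6) below and give an example of divergence under uniform data. They also show that, when the optimal policy is unique, sufficiently small on-policy exploration yields a fixed point with optimal greedy actions. We adopt their fitted-iteration model. We treat opposing agents and a vanishing time step, determine how small the exploration must be, and cover games without unique optimal actions.

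Dou et al. (2022) study cooperative games with additive rewards and transition kernels, and a projected iteration for other games. A separated vector field does not give an additive kernel. Hu et al. (2024) analyse a zero-sum factorization whose function class makes the regression exact.

It is classical that least-squares value iteration can be unstable (Gordon, 1995), and that action gaps vanish with the time step (Baird, 1994; Tallec et al., 2019). Our negative results face an additional constraint: all the discrete problems must come from one differential game with a smooth value.

The averaged target of Section 5 is that of Expected Sarsa (John, 1994; van Seijen et al., 2009). The use of nonexpansive backups follows Littman and Szepesvári (1996). What we add is that this target cancels the additive regression exactly.

## 3. Separated Differential Games

Let $T\in\mathbb N$, and let $\mathcal U,\mathcal V$ be finite sets. Consider

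$$\dot x=f(t,x,u,v),\quad x\in\mathbb R^d,\qquad J=\sigma(x(T))+\int_\tau^T f^0(t,x,u,v)\,dt. \tag{1}$$

The first agent chooses $u\in\mathcal U$ and minimizes $J$. The second chooses $v\in\mathcal V$ and maximizes it. We call a function of $(u,v)$ *additive* if it is a function of $u$ plus a function of $v$.

Throughout, a *game* is a system (1) in which:

- $f$ and $f^0$ are additive, continuous, and locally Lipschitz in $x$ uniformly in $t$;
- $\|f\|+|f^0|\le c_f(1+\|x\|)$ for a constant $c_f$;
- $\sigma$ is locally Lipschitz.

Additivity implies Isaacs's condition. Hence the game has a value $V$, which is the viscosity solution of

$$\partial_tV+\min_u\max_v\big(\langle f,\nabla V\rangle+f^0\big)=0,\qquad V(T,\cdot)=\sigma \tag{2}$$

(Evans and Souganidis, 1984; Subbotin, 1995).

A game is *regular* if $f,f^0,\sigma$ have continuous first and second derivatives in $x$, if $V\in C^1$, and if the matrix $\langle f,\nabla V\rangle+f^0$ has exactly one saddle point $(u^*,v^*)$ at each $(t,x)$. By continuity, this pair is the same everywhere. Thus regular games are very easy: constant actions are optimal.

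Put $h=1/n$, $N=nT$ and $t_i=ih$. For a function $W$ on $\mathbb R^d$, let $Y_i[W](x)$ be the matrix with entries

$$hf^0(t_i,x,u,v)+W\big(x+hf(t_i,x,u,v)\big).$$

We extend matrices bilinearly to signed measures on $\mathcal U$ and $\mathcal V$.

Let $\alpha_i(x)$ and $\beta_i(x)$ be policies, given as distributions on $\mathcal U$ and $\mathcal V$. Their guaranteed results are defined by $G^u_N=G^v_N=\sigma$ and, at each $x$,

$$G^u_i=\max_v Y_i[G^u_{i+1}](\alpha_i,v),\qquad G^v_i=\min_u Y_i[G^v_{i+1}](u,\beta_i).$$

The *exploitability* is $G^u_i-G^v_i\ge0$.

## 4. Exploration Thresholds for Decomposed Q-Functions

We study DIDQN with unrestricted networks and exact expectations, at a stationary point of training with exploration rate $\zeta\in(0,1]$.

Let $\bar\mu,\bar\nu$ be the uniform distributions on $\mathcal U,\mathcal V$. A *$\zeta$-fit* of a matrix $Y$ consists of an additive matrix $Q=Q^1(u)+Q^2(v)$ and distributions $\alpha$ on $\operatorname{Argmin}Q^1$ and $\beta$ on $\operatorname{Argmax}Q^2$, such that $Q$ minimizes

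$$\sum_{u,v}\mu(u)\nu(v)\big(Q(u,v)-Y(u,v)\big)^2$$

among additive matrices, with the weights held fixed at

$$\mu=(1-\zeta)\alpha+\zeta\bar\mu,\qquad \nu=(1-\zeta)\beta+\zeta\bar\nu.$$

Thus the agents explore independently around their greedy actions, and $\alpha,\beta$ serve only to break ties. Every matrix has a $\zeta$-fit (Lemma 1).

A *solution* is obtained backwards from $W_N=\sigma$. At each $(t_i,x)$, take a $\zeta$-fit $(Q_i,\alpha_i,\beta_i)$ of $Y_i[W_{i+1}](x)$ and set

$$W_i(x)=\min_u\max_v Q_i(x,u,v)=\max_v\min_u Q_i(x,u,v). \tag{3}$$

This is the DIDQN target. We say that DIDQN *converges* on a game under a schedule $(\zeta_n)$ if, for every choice of solutions and every compact set $K$,

$$\max_i\sup_K\Big(|W_i-V(t_i,\cdot)|+|G_i^u-V(t_i,\cdot)|+|G_i^v-V(t_i,\cdot)|\Big)\to0\quad\text{as }n\to\infty.$$

**Theorem 4.1.** *Let $\zeta_n\in(0,1]$ and $h=1/n$.*

*a) DIDQN converges on every game if and only if $\zeta_n=o(h\log(1/h))$.*

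*b) DIDQN converges on every regular game if and only if $\zeta_n=o(\sqrt{h\log(1/h)})$.*

*Moreover, if the condition in a) or b) fails, the corresponding class contains a game in $\mathbb R^4$ with $V\in C^3$ and the following property. For infinitely many $n$, every solution satisfies*

$$G^u_0(0)\ge V(0,0)+2,$$

*and $W-V\ge1/2$ at some position reachable from the origin.*

Sufficiency is proved in Appendix B and necessity in Appendix C. The counterexamples meet all the hypotheses of Plaksin and Kalev's theorem.

The two thresholds have different causes. When the greedy actions are correct, the regression can magnify an error by a factor $1+\Theta(\zeta^2)$ per step. When action gaps are small, an agent may also pay for an action that helps only if the opponent explores. Target (3) records the payment and omits the benefit, which can magnify the error by $1+\Theta(\zeta)$ per step. In both cases the initial error is a power of $h$, which explains the logarithms.

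In regular games the decomposition alone is responsible. For small $h$, the undecomposed iteration returns $(u^*,v^*)$ at every exploration rate, and its Q-function is within $O(h^2)$ of an additive one (Appendix B).

The payoffs in Appendix C are tuned to the time steps. Our next result needs no tuning. Consider the planar game

$$\dot x=(2u+2v-1)\,x^\perp,\quad u,v\in\{0,1\},\qquad J=\varphi(\|x(1)\|^2)+\int_0^1(u-v)\,dt, \tag{4}$$

where $x^\perp=(-x_2,x_1)$. The agents affect only the speed of rotation, and each pays for using action 1. Hence $V=\varphi(\|x\|^2)$, and both should always play 0.

Fix a smooth $\psi\colon\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Given any $\varphi_0\in C^\infty(\mathbb R)$ and $\delta>0$, put

$$\varphi(s)=\varphi_0(s)+\delta\sum_{j\ge1}2^{-j^2}\sum_{l\in\mathbb Z}\eta_{jl}\,\psi(2^js-l), \tag{5}$$

where the $\eta_{jl}$ are independent and uniform on $[-1,1]$. The perturbation is $O(\delta)$ in every $C^k$ norm, and the game is regular for every realization.

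**Theorem 4.2.** *Suppose that $\zeta_n/(\sqrt h\,\log(1/h))\to\infty$. In game (4), (5), for every $x\ne0$, with probability one, every choice of solutions satisfies*

$$\liminf_{n\to\infty}\big(G_0^u(x)-G_0^v(x)\big)\ge1.$$

*Against an opponent who always plays 0, one of the two greedy policies plays 1 for a fraction $1-o(1)$ of the game.*

The proof is in Appendix D. By Fubini's theorem, for almost every payoff the conclusion holds at almost every initial state.

## 5. DIDQN with an Averaged Target

Keep the architecture, the loss and the exploration, and replace (3) by

$$W_i(x)=\sum_u\mu_i(u)\,Q_i^1(x,u)+\sum_v\nu_i(v)\,Q_i^2(x,v),$$

where $\mu_i,\nu_i$ are the behaviour distributions at $x$. The returned policies are still the greedy ones. As before, the target needs no search over joint actions.

**Theorem 5.1.** *For every game and compact set $K$ there is a constant $C$, independent of $h$ and $\zeta$, such that every solution with the averaged target satisfies $G_i^u-G_i^v\le C\zeta$ on $K$ for all $i$. The modified algorithm converges on every game whenever $\zeta_n\to0$.*

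The proof is in Appendix B.

**Remark 5.2.** A constant exploration rate cannot be rescued by any target $W=\Psi(Q)$ that satisfies $\Psi(c+\lambda Q)=c+\lambda\Psi(Q)$ for $c\in\mathbb R$ and $\lambda>0$. Take $f=0$, $\sigma=0$ and a constant additive matrix $f^0$. Then $W_0=T\Psi(f^0)$, so convergence on these games forces $\Psi=\min\max$. That target fails by Theorem 4.1.

## 6. Limitations

Our results concern exact stationary points as $h\to0$. They do not describe finite networks or replay buffers that mix several exploration rates. They do not contradict the experiments of Plaksin and Kalev, which use at most 20 steps per episode and anneal $\zeta$ to zero.

When greedy actions tie, the positive results in Theorems 4.1a) and 5.1 hold in expectation under the tie-breaking distributions of the fit. We make no claim about other ways of breaking ties. The negative results rely only on states where the greedy actions are unique.

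Theorem 4.2 uses the Euler discretization, as Plaksin and Kalev do. We do not know whether failure from almost every initial state can occur between the two thresholds.

## Appendix A. One Regression Step

Write $\operatorname{val}Y$ for the mixed value of a matrix game, and $\operatorname{osc}Y=\max Y-\min Y$. Put

$$Y^\zeta(u,v)=Y\big((1-\zeta)\delta_u+\zeta\bar\mu,\ (1-\zeta)\delta_v+\zeta\bar\nu\big).$$

**Lemma 1.** *Every matrix $Y$ has a $\zeta$-fit. Each fit satisfies*

$$Q(u,v)=Y(u,\nu)+Y(\mu,v)-Y(\mu,\nu). \tag{6}$$

*Its greedy target $w=Q(\alpha,\beta)$ and averaged target $\bar w=Q(\mu,\nu)$ are*

$$w=Y(\alpha,\beta)-\zeta^2\,Y(\alpha-\bar\mu,\beta-\bar\nu),\qquad \bar w=\operatorname{val}Y^\zeta. \tag{7}$$

*For $z\in\{w,\bar w\}$,*

$$\max_vY(\alpha,v)-2\zeta\operatorname{osc}Y\le z\le\min_uY(u,\beta)+2\zeta\operatorname{osc}Y. \tag{8}$$

*Proof.* The residual of (6) has zero weighted mean in every row and column. It is therefore orthogonal to all additive matrices. Since the weights are positive, (6) is the unique minimizer.

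Consequently, $(\alpha,\beta)$ defines a fit exactly when $\alpha$ minimizes $Y(\cdot,\nu)$ and $\beta$ maximizes $Y(\mu,\cdot)$. For $\zeta<1$, these pairs are the mixed saddle points of $Y^\zeta$, which exist by the minimax theorem. For $\zeta=1$, the weights do not depend on $(\alpha,\beta)$, and $Y^\zeta$ is constant. In both cases a fit exists and $\bar w=Y(\mu,\nu)=\operatorname{val}Y^\zeta$.

By (6), $Y(\alpha,\beta)-w=Y(\alpha-\mu,\beta-\nu)$, which gives the formula for $w$. Finally,

$$\max_vY(\alpha,v)\le\max_vY(\mu,v)+\zeta\operatorname{osc}Y=Y(\mu,\beta)+\zeta\operatorname{osc}Y.$$

Both $Y(\mu,\beta)-w=Y(\mu-\alpha,\nu)$ and $Y(\mu,\beta)-\bar w=Y(\mu,\beta-\nu)$ are at most $\zeta\operatorname{osc}Y$. This proves the first inequality in (8), and the second is symmetric. ∎

From now on, $\theta=\zeta/2\le1/2$.

**Lemma 2.** *Let $u,v\in\{0,1\}$ and $Y(u,v)=e+au-bv-Duv$, where $a,b>0$. In each case below, all $\zeta$-fits have the same unique greedy pair and the same target.*

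| Case | Greedy pair | Target $w$ |
|---|---|---|
| $-b<\theta D<a$ | $(0,0)$ | $e+\theta^2D$ |
| $\theta D>a$ | $(1,0)$ | $e+a-\theta^2D$ |
| $\theta D<-b$ | $(0,1)$ | $e-b-\theta^2D$ |

*Proof.* We have

$$Y(1,\nu)-Y(0,\nu)=a-D\nu(1),\qquad Y(\mu,1)-Y(\mu,0)=-b-D\mu(1).$$

If $D\ge0$, the second difference is negative. Then $\nu(1)=\theta$, and the first difference equals $a-\theta D$. If $D\le0$, the first difference is positive. Then $\mu(1)=\theta$, and the second equals $-b-\theta D$. This determines the greedy pair $(u,v)$. By (7), $w=Y(u,v)+\zeta^2D(u-\frac12)(v-\frac12)$. ∎

## Appendix B. Convergence

Fix $R>0$ and put $K_i=\{\|x\|\le(R+1)e^{c_ft_i}-1\}$. Every discrete or continuous motion passes from $K_i$ into $K_{i+1}$. Constants below depend only on the game and $R$.

**The reference scheme.** Let $S_N=\sigma$ and $S_i=\operatorname{val}Y_i[S_{i+1}]$. The map $\operatorname{val}$ is nonexpansive in the maximum norm. Hence the Lipschitz constants of $S_i$ on $K_i$ satisfy $L_i\le(1+Ch)L_{i+1}+Ch$ and are uniformly bounded. In particular,

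$$\operatorname{osc}Y_i[S_{i+1}]\le C_0h\quad\text{on }K_i. \tag{9}$$

We also have $\max_i\sup_{K_i}|S_i-V(t_i,\cdot)|\to0$. This follows from the theorem of Barles and Souganidis (1991): a monotone, stable and consistent scheme converges locally uniformly to the viscosity solution of an equation that satisfies comparison.

To apply it, multiply $f,f^0,\sigma$ by a smooth cutoff equal to 1 on $K_N$. This preserves additivity and changes neither $S_i$ nor $V(t_i,\cdot)$ on $K_i$. The data become bounded and Lipschitz in $x$, so comparison holds for (2). The scheme is monotone and commutes with adding constants. Its solutions are uniformly bounded and Lipschitz in $(t_i,x)$, so their limits attain the terminal data. Consistency follows from Taylor's formula, because $\operatorname{val}=\min\max$ on additive matrices.

**An estimate for both targets.** Put

$$\omega_i=\sup_{K_i}\operatorname{osc}Y_i[W_{i+1}],\qquad \Sigma_i=2\zeta\sum_{j=i}^{N-1}\omega_j.$$

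Backward induction gives, on $K_i$,

$$W_i-\Sigma_i\le G_i^v\le S_i\le G_i^u\le W_i+\Sigma_i. \tag{10}$$

The outer inequalities use (8). The inner ones use $\min_uY(u,\beta)\le\operatorname{val}Y\le\max_vY(\alpha,v)$. Thus convergence follows whenever $\Sigma_0\to0$.

**Sufficiency in Theorem 4.1a).** By (9) and (10), $\omega_i\le C_0h+2\Sigma_{i+1}$. Therefore

$$C_0h+2\Sigma_i\le(1+4\zeta)(C_0h+2\Sigma_{i+1}),$$

and so $2\Sigma_0\le C_0h\,e^{4\zeta T/h}$. If $\zeta=o(h\log(1/h))$, this bound is $h^{1-o(1)}$. ∎

**Proof of Theorem 5.1.** By (7), the averaged target is the nonexpansive map $Y\mapsto\operatorname{val}Y^\zeta$. The proof of (9) therefore applies to $W$ itself, with constants independent of $\zeta$. Hence $\omega_i\le C_0h$ and $\Sigma_0\le2C_0T\zeta$. Both claims follow from (10). ∎

**Sufficiency in Theorem 4.1b).** In a regular game, (2) is the linear transport equation for the constant pair $(u^*,v^*)$. Thus $V$ is the payoff of that pair. Let $P_i$ be its discrete payoff:

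$$P_N=\sigma,\qquad P_i=Y_i[P_{i+1}](u^*,v^*).$$

Differentiating Euler's method in the initial state gives Euler's method for the variational equations. Consequently, $P_i-V(t_i,\cdot)\to0$ in $C^1(K_i)$, and $\nabla^2P_i$ is bounded on $K_i$, uniformly in $i$. So

$$Y_i[P_{i+1}](x)=P_{i+1}(x)+h\big(f^0+\langle f,\nabla P_{i+1}(x)\rangle\big)+O(h^2). \tag{11}$$

This matrix is additive up to $O(h^2)$. By compactness, there is $\gamma>0$ such that, for large $n$, its row $u^*$ and column $v^*$ dominate all other rows and columns by at least $\gamma h$. In particular, the undecomposed iteration computes $P_i$ and returns $(u^*,v^*)$.

Let $E_i=\sup_{K_i}|W_i-P_i|$. If $E_{i+1}<\gamma h/2$, the same row and column are strictly dominant in $Y_i[W_{i+1}]$. Every fit then has greedy pair $(u^*,v^*)$.

The functional $Y\mapsto Y(\alpha-\bar\mu,\beta-\bar\nu)$ vanishes on additive matrices and has norm at most 4. Hence (7) and (11) give

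$$E_i\le E_{i+1}+4\zeta^2(E_{i+1}+Ch^2).$$

As long as this recursion applies, $E_i\le Ch^2e^{4\zeta^2T/h}$. If $\zeta^2=o(h\log(1/h))$, the bound is $o(h)$, so for large $n$ the induction continues to $i=0$.

The greedy policies are therefore constant on the sets $K_i$. Dominance in (11) gives $G_i^u=G_i^v=P_i$ there, which completes the proof. ∎

## Appendix C. Necessity in Theorem 4.1

If the relevant condition fails, there is $\kappa>0$ such that, for infinitely many $n$,

$$\text{a) }\ \zeta_n\ge\kappa h\log n,\qquad\text{or}\qquad\text{b) }\ \zeta_n^2\ge\kappa h\log n. \tag{12}$$

Fix an integer $T\ge5+144/\kappa$.

**The game.** Let $y_n$ be the largest multiple of $n^{-2}$ not exceeding $1/\log n$. For a sufficiently large $n_0$ and all $n\ge n_0$,

$$y_n-y_{n+1}\ge n^{-2},\qquad \frac1{2\log n}\le y_n\le\frac12.$$

With amplitudes $m_n\in[\frac12,1]$ to be chosen, put

$$\phi(\xi,y)=\sum_{n\ge n_0}m_nn^{-8}\,\psi\big(n^2(y-y_n)\big)\cos(\pi n^2\xi).$$

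The series converges uniformly together with its derivatives of order at most three. Increasing $n_0$, we may assume $|\phi_y|\le1$. Also $\phi(0,0)=0$, and only the $n$-th term is nonzero at $y=y_n$.

The state is $x=(p,q,r,y)$. The actions are $u\in\{0,1\}$ and $v=(v_1,v_2)\in\{0,1\}^2$, and

$$\dot p=u,\qquad\dot q=v_1,\qquad\dot r=qu-pv_1,\qquad\dot y=(1-t)_+v_2.$$

The first three equations are the integrator of Brockett (1982). Put $\xi=r+pq$, so that $\dot\xi=2qu$. For a smooth function $g(t,y)\in[0,1]$ specified below, let

$$\sigma=\phi(\xi,y),\qquad f^0=g(t,y)(2u-v_1-v_2)-2qu\,\phi_\xi-(1-t)_+v_2\,\phi_y.$$

These data satisfy the conditions of Section 3. Along every motion,

$$J=\phi(\xi(\tau),y(\tau))+\int_\tau^Tg\,(2u-v_1-v_2)\,dt.$$

Thus zero actions are optimal and $V=\phi(\xi,y)\in C^3$. If $g\equiv1$, the game is regular.

**Reduction to two numbers.** Take a large $n$ satisfying (12), and let

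$$\Lambda=\{q\in h\mathbb Z,\ \xi\in h^2\mathbb Z,\ y=y_n\}.$$

One discrete step sends $\xi$ to $\xi+2hqu+h^2uv_1$. Hence $\Lambda$ is invariant for $t_i\ge1$, and the parity of $\xi/h^2$ changes exactly when $uv_1=1$. On $\Lambda$ we have $\phi_\xi=0$. Moreover, $\phi=m_nh^8$ at even points and $\phi=-m_nh^8$ at odd points.

Suppose that $W_{i+1}$ equals $A_{i+1}$ at even points and $B_{i+1}$ at odd points, where $i\ge n$. Put $D_{i+1}=A_{i+1}-B_{i+1}$ and $c_i=hg(t_i,y_n)$, which will be positive. The matrices to be fitted at even and odd points are, respectively,

$$A_{i+1}+c_i(2u-v_1-v_2)-D_{i+1}uv_1,$$

$$B_{i+1}+c_i(2u-v_1-v_2)+D_{i+1}uv_1.$$

Every greedy action has $v_2=0$, and the uniform distribution on $\{0,1\}^2$ has a uniform $v_1$-marginal. So Lemma 2 applies with $a=2c_i$ and $b=c_i$. In the absence of ties, every solution again takes just two values $A_i,B_i$ on $\Lambda$. The recursion starts from $A_N+B_N=0$ and $D_N=2m_nh^8\ge h^8$.

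If $\theta D_{i+1}>2c_i$, the first agent plays 1 at even points, and

$$D_i=(1-2\theta^2)D_{i+1}+3c_i,\qquad A_i+B_i=A_{i+1}+B_{i+1}+c_i. \tag{13}$$

Since $2\theta^2\le\theta$, it follows that

$$\theta D_i>2c_i\big(1-2\theta^2+\tfrac32\theta\big)\ge2c_i(1+\zeta/4). \tag{14}$$

In both cases of (12), we shall prove the following.

**Claim.** *We have $A_n\ge1$. For $1\le t_i<3$, we have $g(t_i,y_n)=1$, and the first agent plays 1 at all even points.*

**Case a).** Take $m_n=1$ and $\lambda=16/\kappa$. Choose a smooth $\rho\colon\mathbb R\to[0,1]$ equal to 1 on $(-\infty,3]$ and to 0 on $[4,\infty)$. Set

$$g(t,y)=\int_0^\infty\rho(t-\lambda ys)e^{-s}\,ds.$$

This function is smooth on $\mathbb R^2$. For $y>0$, it is positive and equals 1 when $t\le3$. For $y>0$ and $t\ge4$, it is at most $e^{-(t-4)/(\lambda y)}$. Also, for $y>0$,

$$e^{t/(\lambda y)}g(t,y)=\frac1{\lambda y}\int_{-\infty}^t\rho(s)e^{s/(\lambda y)}\,ds$$

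is nondecreasing in $t$. By (12) and the choice of $T$, these facts give

$$c_{i-1}\le e^{2h\log n/\lambda}c_i\le e^{\zeta/8}c_i\le(1+\zeta/4)c_i,\qquad c_{N-1}\le h\,n^{-(T-5)/\lambda}\le h^{10}.$$

For large $n$, we therefore have $\theta D_N>2c_{N-1}$. By (14), the inequality $\theta D_{i+1}>2c_i$ propagates to all $i\ge n$. Then (13) gives $A_n+B_n=\sum_{i=n}^{N-1}c_i\ge2$. Since $D_n>0$, the claim follows.

**Case b).** Take $g\equiv1$, so that $c_i=h$. Lemma 2 gives three kinds of step:

1. If $0<\theta D_{i+1}<h$, then $D_i=(1+2\theta^2)D_{i+1}$, and $A+B$ is unchanged.
2. If $h<\theta D_{i+1}<2h$, then $D_i=D_{i+1}+h\ge(1+\theta^2)D_{i+1}$, and $A+B$ decreases by at most $h$.
3. If $\theta D_{i+1}>2h$, then (13) holds. By (14), all remaining steps down to $i=n$ are also of this kind.

The three affine maps for $D$ have nonzero slopes. Thus only finitely many amplitudes lead to a tie, and we choose $m_n$ to avoid them.

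Let $M$ count the steps of the first two kinds. For large $n$,

$$h^8(1+\theta^2)^{M-1}\le2h/\theta\le1.$$

Using $\log(1+\theta^2)\ge\theta^2/2$, we get $M\le1+64\zeta^{-2}\log n$. Hence $Mh\le1+64/\kappa$, and

$$A_n+B_n\ge T-1-2Mh\ge2,\qquad T-Mh\ge3.$$

Since $D_n>0$, the claim follows.

**Conclusion.** Start at the origin, and let the second agent play $v_1\equiv0$. Then $q=\xi=0$ throughout, whatever the first agent does.

During the first $n$ steps, the available increments of $y$ are $nh^2,(n-1)h^2,\dots,h^2$. Their subset sums include every multiple of $h^2$ in $[0,\frac12]$. The second agent can therefore arrange $y(1)=y_n$, and afterwards play $v_2=0$.

The running cost on $[0,1)$ is at least $-2$. From time 1 on, the state is an even point of $\Lambda$, and all costs are nonnegative. By the claim, the interval $[1,3)$ contributes 4. Thus $G_0^u(0)\ge2$, while $V(0,0)=0$.

Finally, the point $(0,0,0,y_n)$ is reachable at time 1, and there $W_n-V\ge1-h^8\ge\frac12$. ∎

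## Appendix D. Proof of Theorem 4.2

Here $N=n$. Put $R=\|x\|^2>0$. One discrete step multiplies the squared norm by

$$1+h^2(2u+2v-1)^2=1+h^2+8h^2uv.$$

After $i$ steps, $k$ of which have $uv=1$, the state lies on the circle $\Gamma_{i,k}$ of squared radius $R(1+h^2)^{i-k}(1+9h^2)^k$. Let $s_k$ be this squared radius for $i=n$, and put $e_{n,k}=\varphi(s_k)$ for $0\le k\le n$.

**Terminal values.** The $s_k$ are uniformly bounded, and $4Rh^2\le s_{k+1}-s_k\le Ch^2$. Take the least $j\ge1$ with $2^j\cdot4Rh^2\ge2$, so that $j=O(\log n)$. Let $l_k$ be an integer nearest to $2^js_k$. Then $\psi(2^js_{k'}-l_k)$ is 1 for $k'=k$ and 0 otherwise.

Condition on all coefficients in (5) other than $\eta_{jl_0},\dots,\eta_{jl_n}$. The variables $e_{n,0},\dots,e_{n,n}$ are then independent, and each is uniform on an interval of length $2\delta\,2^{-j^2}$.

**The recursion.** Define

$$F(D)=\begin{cases}\theta^2D,&\theta|D|\le h,\\ h\operatorname{sgn}D-\theta^2D,&\theta|D|>h,\end{cases}$$

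and set $D_{i,k}=e_{i,k}-e_{i,k+1}$ and $e_{i,k}=e_{i+1,k}+F(D_{i+1,k})$. Then

$$D_{i,k}=D_{i+1,k}+F(D_{i+1,k})-F(D_{i+1,k+1}),\qquad 0\le k<i<n. \tag{15}$$

Each $D_{i,k}$ equals one of finitely many affine functions of $e_{n,k},\dots,e_{n,n}$. In each of them, the coefficient of $e_{n,k}$ is a product of factors $1\pm\theta^2$ and hence nonzero. Almost surely, therefore, no equality $\theta|D_{i,k}|=h$ occurs.

On that event, Lemma 2 with $a=b=h$ shows that every solution has $W_i=e_{i,k}$ on $\Gamma_{i,k}$. On this circle, the first agent plays 1 if $\theta D_{i+1,k}>h$, and the second plays 1 if $\theta D_{i+1,k}<-h$.

**A wrong action persists backwards in time.** We show by backward induction that

$$|D_{i,k}|\le(2-\theta)h/\theta^2. \tag{16}$$

For large $n$, this holds at $i=n$ because $|D_{n,k}|\le Ch^2$. Assume it at time $i+1$. The definition of $F$ then gives $|F(D_{i+1,k})|\le(1-\theta)h$ for every $k$.

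If $\theta|D_{i+1,k}|\le h$, then (15) gives $|D_{i,k}|\le h/\theta+h$. This implies (16), since $\theta\le\frac12$.

If $\theta D_{i+1,k}>h$, then (15) gives

$$\frac h\theta<(1-\theta^2)D_{i+1,k}+\theta h\le D_{i,k}\le(1-\theta^2)D_{i+1,k}+(2-\theta)h\le\frac{(2-\theta)h}{\theta^2}.$$

The case $\theta D_{i+1,k}<-h$ is symmetric. This proves (16). It also shows that once $\theta|D_{i,k}|>h$, the same inequality holds, with the same sign of $D_{i,k}$, at all earlier times.

**A wrong action appears quickly.** Put

$$M=\big\lceil2(j^2+2\log n)/\theta^2\big\rceil.$$

The hypothesis on $\zeta_n$ gives $M=o(n)$, and $\theta\ge h$ for large $n$.

Let $\mathcal E_n$ be the event that $\theta|D_{i,0}|\le h$ for all $n-M\le i\le n$. On this event, (15) yields

$$D_{n-M,0}=(1+\theta^2)^Me_{n,0}+Z,$$

where $Z$ is a fixed function of $e_{n,1},\dots,e_{n,n}$. Given those variables, $\mathcal E_n$ confines $e_{n,0}$ to an interval of length at most $2(1+\theta^2)^{-M}$. Hence

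$$\mathbb P(\mathcal E_n)\le\delta^{-1}2^{j^2}e^{-\theta^2M/2}\le\delta^{-1}n^{-2}.$$

By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_n$ occur. For all large $n$, persistence then implies that one of the two agents plays 1 on every circle $\Gamma_{i,0}$ with $0\le i<n-M$.

**Conclusion.** An opponent who always plays 0 keeps the state on the circles $\Gamma_{i,0}$. Thus $G_0^u(x)\ge e_{n,0}\ge G_0^v(x)$. For the agent identified above, the corresponding inequality has a margin of at least $(n-M)h$. Therefore

$$G_0^u(x)-G_0^v(x)\ge1-M/n\to1.\qquad∎$$
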